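# Adaptive and Accelerated Gradient Descent with No Assumption on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive accelerated methods use momentum to handle smoothness and diagonal scaling to handle noise, one coordinate at a time. Their optimal guarantees require conditionally unbiased gradients. We remove this requirement. We give a single-loop method whose error, for every sequence of gradient errors, is bounded by a sum over blocks of coordinates. The noise enters the term of a block only through its moving averages in that block. The method has no noise parameter and no batch size. If the errors of each block cancel over time at an arbitrary unknown rate, it attains the sum of the minimax rates of the blocks, however the objective couples them. The only loss is a factor polylogarithmic in the number of iterations, and the matching lower bound holds for all randomized methods. The main tool is a form of momentum built from exponential moving averages at all dyadic windows, which lets the analysis choose a different batch size for each block after the run.

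## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_p\subset\mathbb R^d,$$

where each $\mathcal X_i$ is convex and compact, with Euclidean diameter at most $D_i>0$. The function $f$ is convex on $\mathbb R^d$, and for constants $L_i>0$ and all $x,y$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_iL_i\|y_i-x_i\|^2. \tag{1}$$

The case $p=1$ is a general convex set, and $p=d$ is the usual setting of diagonal scaling. A method makes $K$ queries $x_k\in\mathcal X$ and receives $G_k=\nabla f(x_k)+\delta_k$. The errors $\delta_k$ are arbitrary. They may be biased, dependent, or chosen by an adversary who watches the run.

For conditionally unbiased errors of variance $\sigma^2$, Lan [18] obtained the optimal rate $LD^2/K^2+\sigma D/\sqrt K$. Deng, Cheng and Lan [7] combined his method with the diagonal scaling of AdaGrad [9]. Their method, A2Grad, pays for the noise coordinate by coordinate, through $(\sum_k\delta_{k,i}^2)^{1/2}$. Its stepsizes use the unobserved $\delta_k$. Implementable adaptive accelerated methods were developed later [4, 10, 13, 15, 16], again for unbiased gradients.

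A separate literature allows other errors. Bounds for adversarial errors [6, 11] charge for their size and give no credit for cancellation. The theory of Kushner and Clark [17] uses cancellation along a single path, but is asymptotic. Finite-time results exist for particular models: Markovian data [2, 8], long-range dependence in strongly monotone problems [3], example orderings with small window averages [20], and error feedback with absolute compression [5]. To our knowledge, none gives an optimal accelerated guarantee that adapts to an unknown temporal structure in each block.

Our contributions are the following.

1. **A bound for every noise path** (Theorem 1). One method, given no information about the errors, satisfies an accelerated and blockwise bound on every run.
2. **Simultaneous optimality** (Corollary 1 and Theorem 2). Let each block have its own rate of cancellation. The method attains the sum of the blockwise minimax rates up to a power of $\log K$. In high dimension, no method beats this sum by more than a constant, even if it knows the rates and $f$ is separable.
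3. **The exact benchmark** (Theorem 3). We determine the rate of one block up to absolute constants. In particular, errors whose window sums grow like those of independent noise cost a factor $\log K$ more than unbiased errors.

Section 2 explains why existing stepsizes do not suffice. Section 3 presents the method, Section 4 treats noise models and optimality, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $x_{k,i}$ for block $i$ of $x_k$, $x^*$ for a minimizer, and $\Pi$ for Euclidean projection. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Throughout, $K\ge64$ and

$$J=\lfloor\log_2K\rfloor+1,\qquad T=2^{J-1},\qquad \mathcal T=\{1,2,4,\dots,T\}.$$

Sums over windows $\tau$ run over $\mathcal T$ unless stated otherwise. Sequences are indexed by $1\le k\le K$, multiplied termwise, and extended by zero to $k\le0$. We put $\langle y,y'\rangle=\sum_k\langle y_k,y'_k\rangle$ and $\|y\|_2^2=\langle y,y\rangle$.

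## 2 Gradient descent with dependent errors

Adaptive stepsizes accumulate squared gradients or squared errors. Such sums cannot tell how long an error keeps its sign, and this can cost a power of $K$.

Consider A2Grad with uniform averaging [7], whose stepsize is $\big(2L/(k+1)+\beta(\sum_{s\le k}\delta_s^2)^{1/2}\big)^{-1}$. Fix $L,\beta,\sigma$ and take

$$\mathcal X=[-1,1],\qquad \tau=\lceil16\beta\sqrt K\rceil,\qquad b=\sigma/\sqrt\tau,\qquad f(x)=bx/2.$$

Let $\delta_k=\pm b$, with the sign changing every $\tau$ steps. Any $\ell$ consecutive errors then have a sum of size at most $\sigma\sqrt\ell$. For large $K$, every step with $\delta_k=-b$ pushes the iterate to the right by at least $1/(4\beta\sqrt K)$. The iterate therefore spends about a quarter of each period, or more, at the wrong endpoint. The error of the averaged output is $\Omega(K^{-1/4})$.

If the structure of the errors is known, one can tune the stepsize and average gradients in batches. A batch of size $n$ removes fluctuations shorter than $n$, but it multiplies the deterministic error by $n^2$. It does so in every block, because all blocks share the query point. This leads to our question: *can every block receive the rate of its own best stepsize and batch size, in one run, with nothing known about the errors?*

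## 3 Adaptive ASGD with many windows

Let $(\partial y)_k=y_k-y_{k-1}$. For $\tau>0$, the exponential moving average with window $\tau$ is $E_\tau=(1+\tau\partial)^{-1}$, that is,

$$(E_\tau y)_k=\sum_{r\ge0}\pi_r^\tau y_{k-r},\qquad \pi_r^\tau=\frac1{1+\tau}\Big(\frac\tau{1+\tau}\Big)^r.$$

The distribution $\pi^\tau$ has mean $\tau$. Define

$$H_\tau=1-E_\tau=\tau\partial E_\tau,\qquad M=\frac1J\sum_\tau E_\tau,\qquad \mathcal S=(\partial M)^{-1}.$$

The operator $\mathcal S$ replaces the running sum $\partial^{-1}$ of ordinary accelerated methods. To compute $v=\mathcal Sy$ online, keep $J$ moving averages and solve

$$\frac1J\sum_\tau\frac{v_k-(E_\tau v)_{k-1}}{1+\tau}=y_k$$

for $v_k$. The kernel of $\mathcal S$ is nonnegative, so the queries below lie in $\mathcal X$.

> **Algorithm 1: Adaptive ASGD with many windows**
>
> **Input:** $x_0\in\mathcal X$. Set $a_k=(k/K)^J$ and $h_{1,i}=\gamma_i:=C_0J^8L_i/K$.
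>
> **For** $k=1,\dots,K$:
>
> 1. In each block, set $z_{k,i}=\Pi_{\mathcal X_i}\big(x_{0,i}-(2v_{k-1,i}-v_{k-2,i})/h_{k,i}\big)$.
> 2. Query $x_k=\mathcal S[az]_k/\mathcal S[a]_k$, receive $G_k$, and set $v_k=\mathcal S[aG]_k$.
> 3. In each block, set
> $$\mu^\tau_{k,i}=\frac{\|H_\tau[z-x_0]_{k,i}\|^2}{\tau D_i^2},\qquad h_{k+1,i}=h_{k,i}\Big(1+\frac1{8J}\sum_{\tau:\ \gamma_i\tau^2\ge h_{k,i}}\mu^\tau_{k,i}\Big).$$
>
> **Output:** $\bar x=\sum_{k>K/2}a_kz_k\big/\sum_{k>K/2}a_k$.

An iteration uses one gradient, one projection, and $O(d\log K)$ arithmetic and memory. We measure the noise by the root mean square of its moving averages:

$$\nu_{\tau,i}=\Big(\frac1K\sum_{k=1}^K\|(E_\tau\delta)_{k,i}\|^2\Big)^{1/2}.$$

**Theorem 1.** *Let $C_0$ be a sufficiently large absolute constant. For every sequence of errors, Algorithm 1 satisfies*

$$f(\bar x)-f(x^*)\lesssim\sum_{i=1}^p\ \min_{n\in\mathcal T}\Big\{J^{10}\,\frac{L_iD_i^2n^2}{K^2}+J^6D_i\sum_{\tau\ge n}\sqrt{\frac\tau K}\ \nu_{\tau,i}\Big\}.$$

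The number $n$ plays the role of a batch size, although the method never forms a batch. The minimum is taken separately in each block, and after the errors have been realized. Since the inequality is deterministic, any tail bound for the $\nu_{\tau,i}$ gives a tail bound for the optimization error.

Several ingredients have earlier sources. Step 1 is dual averaging [22] with an optimistic correction. Querying an average of the iterates comes from [4], and the use of the resulting negative Bregman terms from [13]. Increasing a stepsize denominator according to the movement of the iterates is due to Ene, Nguyen and Vladu [10]. Averaging convexity inequalities over time lags is the multiplier technique of Zames and Falb [24], brought to optimization in [19]. Several momentum windows are also used in [21].

The new step is to apply the same multi-window operator to both the iterates and the gradients. On the iterates, it controls the variation of the true gradients at every window. On the gradients, it allows the proof to replace all short windows by a single one, separately in each block, with only a second-order error.

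## 4 Diagonal scaling and noise models

A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. We say that block $i$ has modulus $\omega_i$ if

$$\Big\|\sum_{k\in I}\delta_{k,i}\Big\|\le\omega_i(|I|)\quad\text{for every interval }I\subset\{1,\dots,K\}. \tag{2}$$

It has this modulus *in mean square* if (2) holds with $(\mathbb E\|\cdot\|^2)^{1/2}$ on the left. Define

$$\Psi_i=\min_{n\in\mathcal T}\Big\{\frac{L_iD_i^2n^2}{K^2}+D_i\sum_{\tau\ge n}\frac{\omega_i(\tau)}{\sqrt{\tau K}}\Big\}.$$

**Corollary 1.** *If each block $i$ has modulus $\omega_i$ in mean square, then Algorithm 1 satisfies*

$$\mathbb E[f(\bar x)-f(x^*)]\lesssim J^{10}\sum_i\Psi_i .$$

### Optimality

**Theorem 2.** *Fix $K$ and $(L_i,D_i,\omega_i)_{i\le p}$. Let each $\mathcal X_i$ be a Euclidean ball of diameter $D_i$ and sufficiently large dimension. For every randomized method with $K$ queries in $\mathcal X$ and output $\hat x\in\mathcal X$, there are a separable convex $f$ satisfying (1) and an oracle that always satisfies (2), such that*

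$$\mathbb E[f(\hat x)-f(x^*)]\gtrsim\sum_i\Psi_i.$$

*The lower bound $\sum_iD_i\omega_i(K)/(2K)$ holds in all dimensions.*

The last statement covers scalar blocks. It matches the noise term of Corollary 1 at $n=1$, up to logarithms, whenever $\omega_i(\ell)/\sqrt\ell$ is nondecreasing.

**Theorem 3.** *If $p=1$ and (2) holds with a known modulus, there is a deterministic method with error $O(\Psi_1)$.*

Thus $\Psi_i$ is the dimension-free minimax rate of block $i$ on its own. Coupling the blocks and hiding all their moduli costs at most a power of $\log K$.

For $\omega(\ell)=\sigma\ell^\alpha$, summing the geometric series gives the following rates, with constants depending on $\alpha$.

| Exponent | Example | Order of $\Psi$ |
|---|---|---|
| $\frac12<\alpha\le1$ | long memory, bias | $\frac{LD^2}{K^2}+\frac{\sigma D}{K^{1-\alpha}}$ |
| $\alpha=\frac12$ | summable correlations | $\frac{LD^2}{K^2}+\frac{\sigma D}{\sqrt K}\log\big(2+\min\{K,LD\sqrt K/\sigma\}\big)$ |
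| $0\le\alpha<\frac12$ | error feedback ($\alpha=0$) | $\frac{LD^2}{K^2}+\frac{\sigma D}{K^{1-\alpha}}+(LD^2)^{\frac{1-2\alpha}{5-2\alpha}}\big(\frac{\sigma D}{K^{1-\alpha}}\big)^{\frac4{5-2\alpha}}$ |

The lower bounds concern the whole class (2), not each example. On the problem of Section 2, Algorithm 1 has error $\tilde O(K^{-1/2})$. For error feedback with an absolute compressor it has error $\tilde O(K^{-4/5})$, compared with the $K^{-2/3}$ term in [5].

### Arbitrary data streams

Suppose $G_k=G(x_k,\xi_k)$ for a random or deterministic stream $(\xi_k)$. The hypothesis can then be placed on the data alone. Put

$$e_I(x)=\sum_{k\in I}\big(G(x,\xi_k)-\nabla f(x)\big).$$

For a vector field $e$, let $\|e\|_{(i)}$ be the least $c$ such that, on $\mathcal X$,

$$\|e(x)_i\|\le c,\qquad \|e(x)_i-e(y)_i\|\le c\max_j\frac{\|x_j-y_j\|}{D_j}.$$

**Corollary 2.** *If $\mathbb E\|e_I\|_{(i)}^2\le\omega_i(|I|)^2$ for all intervals $I$ and all $i$, then the conclusion of Corollary 1 holds.*

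**Remark.** No independence, stationarity or mixing is required. A quantitative law of large numbers for the gradient fields is enough, and the method need not know its rate.

## 5 Conclusion

Momentum and diagonal scaling can be combined without a model of the noise. One method gives each block nearly the best rate allowed by the cancellation in its own errors.

The method needs $K$, $L_i$ and $D_i$. We have not optimized its logarithmic factors, which are large, and we make no empirical claim. For unbiased noise, specialized methods avoid these factors. Theorem 2 shows that one factor of $\log K$ is unavoidable when only the growth of window sums is controlled.

## Appendix

### Proof of Theorems

We first collect some facts about the averaging operators, and then prove three lemmas.

**Operator bounds.** All our operators are rational functions of $\partial$, so they commute. If a rational function $Q$ has no pole in the disc $|s-1|\le1$, then $Q(\partial)$ is a finite section of a causal convolution. By Plancherel's theorem, its norm is at most the maximum of $|Q|$ on the disc. There $\operatorname{Re}s\ge0$, so $1\le|1+\tau s|/|1+\rho s|\le\tau/\rho$ for $0<\rho\le\tau$. As functions of $s$, therefore,

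$$|E_\tau|\le1,\quad |E_\tau/E_\rho|\le1,\quad |E_\rho/E_\tau|\le\tau/\rho,\quad |H_\rho/H_\tau|\le1,\quad |1/M|\le9J. \tag{3}$$

The last bound follows from $\operatorname{Re}E_\tau\ge0$ and $\operatorname{Re}E_1\ge1/9$. Since $E_\tau-E_{2\tau}=H_\tau E_{2\tau}$,

$$E_n=\sum_{n\le\tau<T}H_\tau E_{2\tau}+E_T\qquad(n\in\mathcal T). \tag{4}$$

If $b$ is a scalar sequence and $y=E_\tau\delta$, then $(b\delta)_k=((1+\tau\partial)[by])_k-\tau(\partial b)_ky_{k-1}$. Hence

$$\|E_\tau[b\delta]\|_2\le\big(\max|b|+\tau\max|\partial b|\big)\|E_\tau\delta\|_2. \tag{5}$$

**Weights.** With $d_r=J^{-1}\sum_\tau\pi^\tau_r/\tau>0$, we have

$$(\partial My)_k=\sum_{r\ge1}d_r(y_k-y_{k-r}). \tag{6}$$

Solving for $y_k$ shows that $\mathcal S$ has a nonnegative kernel. Let $A=\mathcal Sa$ and $W=\sum_ka_k$. Since $\partial a\ge0$ and $\partial^2a\ge0$, both $A$ and $\partial A$ are nonnegative and nondecreasing. Such sequences satisfy $My\le y$. Thus

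$$\partial A\ge a,\qquad A_k\ge\sum_{s\le k}a_s\ge\frac{ka_k}{2J},\qquad a_k^2\le\frac{2J}KA_k,\qquad W\ge\frac K{2J}. \tag{7}$$

Also $0\le\partial a\le J/K$.

For $n\in\mathcal T$, let $\ell$ be the number of windows $\tau\le n$, and let $\bar\tau\in[n/J,n]$ be their mean. Define

$$M_n=\frac1J\Big(\ell E_{\bar\tau}+\sum_{\tau>n}E_\tau\Big),\qquad P_n=(1-\partial^2)M_nM^{-1}.$$

**Lemma 1.** *There are rational functions $Q_1,Q_2$ of $\partial$, of norm $O(J^2)$, such that*

$$1-P_n=Q_1H_n^2,\qquad P_n=Q_2E_n.$$

*Moreover, $P_na\ge0$, and $(P_na)_k\ge a_k/(64J)$ for $k>K/2$.*

*Proof.* Applying $E_\tau-E_{\bar\tau}=(\bar\tau-\tau)\partial E_\tau E_{\bar\tau}$ twice gives

$$E_\tau-E_{\bar\tau}=(\bar\tau-\tau)\partial E_{\bar\tau}^2+(1-\tau/\bar\tau)^2E_\tau H_{\bar\tau}^2.$$

The first terms sum to zero over $\tau\le n$, and $\sum_{\tau\le n}(1-\tau/\bar\tau)^2\le\ell^2$. By (3), $|(M-M_n)/H_n^2|\le J$ on the disc. Now

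$$1-P_n=\frac{M-M_n+\partial^2M_n}{M},\qquad \partial=(1+\partial)H_1,$$

so (3) gives the bound on $Q_1$. It also gives $|M_n/E_n|\le J$, and hence the bound on $Q_2$.

Next, $P_na=M_n(1-\partial)(1+\partial)\partial A$. The operator $1-\partial$ is the unit delay, and $(1+\partial)\partial A\ge a$. So $P_na\ge M_n(1-\partial)a\ge0$.

Since $K\ge64$, we have $K\ge8J$. For $k>K/2$ and $r\le K/(8J)$, it follows that

$$a_{k-1-r}\ge\Big(1-\frac1{2J}\Big)^Ja_k\ge\frac{a_k}2.$$

For every real $\tau\le K$, these $r$ have $\pi^\tau$-mass at least $1-e^{-1/(16J)}\ge1/(32J)$. This proves the last claim. ∎

Put $g^*=\nabla f(x^*)$ and

$$\hat f(x)=f(x)-f(x^*)-\langle g^*,x-x^*\rangle\ge0.$$

Let $g_k=\nabla\hat f(x_k)$, $u_k=z_k-x^*$ and $\bar z=W^{-1}\sum_ka_kz_k$. We write $g_{\cdot,i}$ and $u_{\cdot,i}$ for the sequences in block $i$.

**Lemma 2.** *There are numbers $\mathcal B_i\ge0$ such that*

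$$W\hat f(\bar z)+\sum_i\mathcal B_i\le\sum_i\langle ag_{\cdot,i},u_{\cdot,i}\rangle, \tag{8}$$

$$\|H_n[ag_{\cdot,i}]\|_2^2\le\frac{8J^2L_in}K\,\mathcal B_i\qquad\text{for all }n\in\mathcal T. \tag{9}$$

*Proof.* Let $B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Convexity and (1) give the standard inequality

$$B(y,x)\ge\sum_i\frac{\|\nabla_if(y)-\nabla_if(x)\|^2}{2L_i}. \tag{10}$$

Applying (6) to $A$ and to $Ax=\mathcal S[az]$ yields

$$a_k(z_k-x_k)=\sum_rd_rA_{k-r}(x_k-x_{k-r}).$$

For $F_k=A_k\hat f(x_k)$ we therefore have

$$\begin{aligned}(\partial MF)_k&=a_k\hat f(x_k)+\sum_rd_rA_{k-r}\big(\hat f(x_k)-\hat f(x_{k-r})\big)\\&=a_k\langle g_k,u_k\rangle-a_kB(x^*,x_k)-\sum_rd_rA_{k-r}B(x_{k-r},x_k).\end{aligned}$$

Sum over $k$. The left side becomes $(MF)_K$. This is at least $W\hat f(\bar z)$ by Jensen's inequality, because $(MA)_K=W$ and $M[Ax]_K=W\bar z$. By (10), inequality (8) holds with

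$$\mathcal B_i=\frac1{2L_i}\sum_k\Big(a_k\|g_{k,i}\|^2+\sum_rd_rA_{k-r}\|g_{k,i}-g_{k-r,i}\|^2\Big).$$

For (9), write

$$H_n[ag]_{k,i}=(H_na)_k\,g_{k,i}+\sum_r\pi^n_ra_{k-r}(g_{k,i}-g_{k-r,i}).$$

We have $0\le(H_na)_k\le\min\{a_k,nJ/K\}$, so the first term has squared norm at most $(nJ/K)a_k\|g_{k,i}\|^2$. By Jensen's inequality, (7) and $\pi_r^n\le Jnd_r$, the second has squared norm at most

$$\frac{2J^2n}K\sum_rd_rA_{k-r}\|g_{k,i}-g_{k-r,i}\|^2.$$

Summing over $k$ proves (9). ∎

The next lemma concerns one block, so we drop its index.

**Lemma 3.** *Let $w$ be any sequence, let $h$ be positive and nondecreasing, and let $z_k=\Pi(x_0+w_k/h_k)$. For real $\tau>0$, put $u=z-x^*$ and $\mu_k^\tau=\|H_\tau[z-x_0]_k\|^2/(\tau D^2)$. Then*

$$\langle\partial E_\tau w,u\rangle\ge D^2\Big(\tfrac12\sum_kh_k\mu^\tau_k-h_K\Big), \tag{11}$$

$$\|H_\tau^*u\|_2^2\le\tau D^2\Big(3+2\sum_k\mu_k^\tau\Big), \tag{12}$$

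*where $H_\tau^*$ is the adjoint of $H_\tau$.*

*Proof.* The point $z_k$ maximizes $\Phi_k(z)=\langle w_k,z-x^*\rangle-\frac{h_k}2\|z-x_0\|^2$ over the block. For $s\le0$, use the conventions $z_s=x_0$, $h_s=0$ and $\Phi_s=0$. Put

$$\psi_k=\Phi_k(z_k)-\frac{h_kD^2}2.$$

Comparison with $x^*$ gives $\psi_k\ge-h_KD^2$. For $s\le k$, strong concavity of $\Phi_s$ and $h_s\le h_k$ give

$$\begin{aligned}\langle w_k-w_s,u_k\rangle&\ge\Phi_k(z_k)-\Phi_s(z_s)+\frac{h_s}2\|z_k-z_s\|^2\\&\ge\psi_k-\psi_s+\frac{h_k}2\|z_k-z_s\|^2.\end{aligned}$$

Average over $s=k-r$ with $r\sim\pi^\tau$, divide by $\tau$, and use Jensen's inequality:

$$\langle(\partial E_\tau w)_k,u_k\rangle\ge(\partial E_\tau\psi)_k+\tfrac12D^2h_k\mu_k^\tau.$$

Summing over $k$ proves (11).

For (12), extend $u$ by zero to all of $\mathbb Z$. A convolution on $\mathbb Z$ is a normal operator, so $\|H^*_\tau u\|_2^2\le\sum_{k\in\mathbb Z}\|(H_\tau u)_k\|^2$. Let $\lambda=\tau/(1+\tau)$. For $1\le k\le K$,

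$$(H_\tau u)_k=H_\tau[z-x_0]_k+\lambda^k(x_0-x^*).$$

For $k>K$, its norm is at most $\lambda^{k-K}D$. Now use $\sum_{r\ge1}\lambda^{2r}\le\tau$. ∎

**Proof of Theorem 1.** In Steps 1–3 we fix a block and drop its index. Call a window $\tau$ *active* at time $k$ if $\gamma\tau^2\ge h_k$.

*Step 1: growth of $h$.* Since $\mu_k^\tau\le1/\tau$, each iteration at most doubles $h$. Once $h$ exceeds $\gamma n^2$, only windows $\tau>n$ are active. For every $n\in\mathcal T$, therefore,

$$h_K\le h_{K+1}\le2\gamma n^2+\frac1{8J}\sum_{\tau>n}\sum_kh_k\mu_k^\tau. \tag{13}$$

In particular, $h_{K+1}\le2\gamma T^2$.

Fix any $n_0\in\mathcal T$. Let $n$ be the least element of $\mathcal T$ with $n\ge n_0$ and $16\gamma n^2\ge h_K$. Either $n=n_0$ or $h_K>4\gamma n^2$. In both cases,

$$9\gamma n^2-3h_K\le9\gamma n_0^2. \tag{14}$$

*Step 2: movement.* We claim that

$$\|H^*_\tau u\|_2\lesssim JD\sqrt\tau\qquad(\tau\in\mathcal T,\ \tau\ge n). \tag{15}$$

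If $4\tau\notin\mathcal T$, then $\tau>K/4$, and the claim follows from $\|u\|_2\le D\sqrt K$. Otherwise the window $4\tau$ is active at every time, so $h_{k+1}/h_k\ge\exp(\mu_k^{4\tau}/(16J))$. Hence

$$\sum_k\mu_k^{4\tau}\le16J\log(2T^2)\le32J^2.$$

Now (15) follows from (12) and $|H_\tau/H_{4\tau}|\le1$. Its constant does not depend on $C_0$.

*Step 3: the bound for one block.* Since $G=g+g^*+\delta$,

$$\langle ag,u\rangle+\sum_k(P_na)_k\langle g^*,u_k\rangle=\langle P_n[aG],u\rangle+\langle(1-P_n)[ag],u\rangle-\langle P_n[a\delta],u\rangle. \tag{16}$$

We bound the three terms on the right.

The algorithm has the form of Lemma 3 with $w=-(1-\partial^2)\mathcal S[aG]$. Thus $P_n[aG]=-\partial M_nw$. Average (11) with the weights that define $M_n$, discard the nonnegative movement term of $\bar\tau$, and use (13):

$$\langle P_n[aG],u\rangle\le D^2\Big(h_K-\frac1{2J}\sum_{\tau>n}\sum_kh_k\mu^\tau_k\Big)\le D^2(8\gamma n^2-3h_K).$$

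By Lemma 1, (9) and (15), there is an absolute constant $C_1$, independent of $C_0$, such that

$$\langle(1-P_n)[ag],u\rangle=\langle Q_1H_n[ag],H_n^*u\rangle\le C_1J^4nD\sqrt{L\mathcal B/K}.$$

If $C_0\ge C_1^2/4$, this is at most $\mathcal B+\gamma n^2D^2$.

By Lemma 1, (4), (15) and then (5),

$$|\langle P_n[a\delta],u\rangle|\lesssim J^3D\sum_{\tau\ge n}\sqrt\tau\,\|E_\tau[a\delta]\|_2\lesssim J^4D\sum_{\tau\ge n_0}\sqrt{\tau K}\,\nu_\tau.$$

Together with (14), these bounds show that (16) is at most $\mathcal B+R$, where

$$R=9\gamma n_0^2D^2+CJ^4D\sum_{\tau\ge n_0}\sqrt{\tau K}\,\nu_\tau$$

and $C$ is absolute.

*Step 4: summation.* Choose $n_0$ separately in each block, and let $R_i$ be the resulting bound. Since $\mathcal X$ is a product, optimality of $x^*$ gives $\langle g^*_i,u_{k,i}\rangle\ge0$ for every $i$ and $k$. Sum (16) over the blocks. By (8) the $\mathcal B_i$ cancel, and Lemma 1 gives

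$$W\hat f(\bar z)+\frac1{64J}\sum_{k>K/2}a_k\langle g^*,u_k\rangle\le\sum_iR_i.$$

Both terms on the left are nonnegative. Because $a_k=2^{-J}a_{2k}$, the indices $k\le K/2$ carry at most a fraction $1/K$ of $W$. It follows that

$$\langle g^*,\bar x-x^*\rangle\le\frac{128J}W\sum_iR_i,\qquad \|\bar x_i-\bar z_i\|\le\frac{D_i}K.$$

By (1), Young's inequality and (10),

$$\hat f(\bar x)\le2\hat f(\bar z)+\sum_i\frac{L_iD_i^2}{K^2}.$$

Finally, $f(\bar x)-f(x^*)=\hat f(\bar x)+\langle g^*,\bar x-x^*\rangle$. Using $W\ge K/(2J)$ and the value of $\gamma_i$ proves the theorem. ∎

**Proof of Theorem 2.** We use smoothed chain functions [12], random rotations [23], and delayed gradients, whose cost is studied in [1]. The construction superposes chains with different delays that all decrease toward the same point.

It suffices to construct, for one block, a distribution of functions and oracles on which every deterministic method has expected error $\gtrsim\Psi$. Indeed, draw the blocks independently and add their functions. Once the method's random seed and the other blocks are fixed, it acts as a deterministic method on the remaining block. The expected errors then add.

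Center the ball at $0$, let $R=D/2$ now denote its radius, and put

$$U(n)=D\sum_{\tau\ge n}\frac{\omega(\tau)}{\sqrt{\tau K}}.$$

*Linear functions.* Take $f(x)=\pm(\omega(K)/K)\langle\theta,x\rangle$, with a unit vector $\theta$ and a random sign, and let the oracle return $0$. Concavity of $\omega$ gives (2). The expected error is $D\omega(K)/(2K)$, which proves the last statement of the theorem.

If $U(n)>LD^2n^2/K^2$ for all $n\in\mathcal T$, then $\Psi\le2U(T)\lesssim D\omega(K)/K$ and we are done. Otherwise let $n$ be the least window with

$$U(n)\le LD^2n^2/K^2. \tag{17}$$

Assume first that $n>1$. Then $\Psi\le2U(n/2)\le2(1+\sqrt2)U(n)$.

*One chain.* For $y\in\mathbb R^N$, define

$$\varphi_N(y)=\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\Big\{\langle\lambda,y\rangle-\frac1{2N}\Big(\sum_jj\lambda_j+\frac12\|\lambda\|^2\Big)\Big\}.$$

This function is convex and $2N$-smooth. Its gradient is the maximizer, which has norm at most $1$ and the form $\lambda_j=(2Ny_j-j-t)_+$ for some $t$. Two properties follow.

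- (a) If $y_j=0$ for all $j\ge j_0$, then $\lambda_j=0$ for all $j>j_0$. Indeed, $\lambda_{j_0}\le1$ gives $-j_0-t\le1$.
- (b) If $y_N=0$, then $\varphi_N(y)\ge-\frac12-\frac1{4N}\ge\varphi_N(-\mathbf 1)+\frac12$.

*The objective.* Interpolate $\omega$ linearly at $0,n,2n,4n,\dots,T$, and extend the interpolant by a constant. By concavity, the result has the form $\sum_{\tau\ge n}c_\tau\min\{\ell,\tau\}$ with $c_\tau\ge0$, and it is at most $\omega(\ell)$. Since

$$\sqrt\tau\le\sum_{\rho\in\mathcal T,\ \rho\ge n}\frac{\min\{\rho,\tau\}}{\sqrt\rho}\le6\sqrt\tau,$$

the number $V=D\sum_{\tau\ge n}c_\tau\sqrt{\tau/K}$ lies in $[U(n)/6,\,U(n)]$.

Draw a uniformly random orthonormal family $\theta_1,\dots,\theta_m$, where $m=4T/n$. For each $\tau\ge n$, split it into $N_\tau=4T/\tau$ consecutive groups of equal size. Let $\theta^\tau_j$ be the sum of group $j$, normalized to unit length. Define $f=\sum_{\tau\ge n}f_\tau$, where

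$$f_\tau(x)=\varepsilon_\tau\,\varphi_{N_\tau}\Big(\frac{\sqrt{N_\tau}}R\big(\langle\theta_j^\tau,x\rangle\big)_j\Big),\qquad \varepsilon_\tau=\frac{c_\tau R}{64\sqrt{N_\tau}}.$$

Then $\|\nabla f_\tau\|\le c_\tau/64$, and $\varepsilon:=\sum_\tau\varepsilon_\tau$ lies in $[V/256,V/128]$. The smoothness constant of $f$ is at most $128K^2\varepsilon/(n^2D^2)$, which is at most $L$ by (17).

Let $\Pi_t$ be the projection onto the first $\lfloor t/n\rfloor$ vectors $\theta_s$, and $\Pi_\infty$ the projection onto all of them. The last group of every chain is orthogonal to the range of $\Pi_K$. At the feasible point $x^\circ=-Rm^{-1/2}\sum_s\theta_s$, every chain has argument $-\mathbf 1$. Hence (b) gives

$$f(\Pi_Kx)\ge f(x^\circ)+\varepsilon/2\qquad\text{for all }x. \tag{18}$$

*The oracle.* Put $g_t^\tau=\nabla f_\tau(\Pi_{t-1}x_t)$, with $g_t^\tau=0$ for $t\le0$. Define the *ideal answer* at time $t$ to be

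$$\sum_{\tau\ge n}g^\tau_{t-2\tau}.$$

Apply (a) with $j_0=\lfloor t/\tau\rfloor+2$. It shows that $g^\tau_t$ is determined by $x_t$ and the first $\lfloor(t+2\tau)/n\rfloor$ vectors $\theta_s$. In a run with ideal answers, $x_t$ therefore depends only on the first $\lfloor(t-1)/n\rfloor$ vectors. This includes the output, which we call $x_{K+1}$.

The remaining vectors are conditionally uniform in the orthogonal complement. In dimension $d$, this gives

$$\mathbb E\|(\Pi_\infty-\Pi_{t-1})x_t\|^2\le\frac{mR^2}{d-m}.$$

For any fixed $\eta>0$ and large enough $d$, it follows that with probability at least $1/2$,

$$\|(\Pi_\infty-\Pi_{t-1})x_t\|\le\eta\qquad\text{for all }t\le K+1. \tag{19}$$

The actual oracle gives ideal answers until a query violates the inequality in (19). From that query onward it gives exact gradients. Before the switch, since $f=f\circ\Pi_\infty$,

$$\Big\|\delta_t-\sum_{\tau\ge n}(g^\tau_{t-2\tau}-g^\tau_t)\Big\|\le L\eta.$$

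These differences telescope. On every run, the errors in an interval of length $\ell\le K$ thus have a sum of norm at most

$$\sum_{\tau\ge n}2\min\{\ell,2\tau\}\frac{c_\tau}{64}+\ell L\eta\le\omega(\ell),$$

provided $L\eta\le\omega(K)/(2K)$. So (2) always holds.

On the event (19), the actual and ideal runs coincide. If also $\eta\sum_\tau c_\tau/64\le\varepsilon/4$, then (18) shows that the error is at least $\varepsilon/4$ on this event. The expected error is at least $\varepsilon/8\gtrsim\Psi$.

*The case $n=1$.* Here $\Psi\le2LD^2/K^2$. Use a single chain with $N=m=K+1$ groups of size one and $\varepsilon=LR^2/(2N^2)$. Let $\Pi_t$ project onto the first $t$ vectors, and take $\nabla f(\Pi_{t-1}x_t)$ as the ideal answer. By (a), it depends only on $x_t$ and $\theta_1,\dots,\theta_t$. The same argument applies, with $\|\delta_t\|\le L\eta$, and gives expected error at least $\varepsilon/8\gtrsim\Psi$. ∎

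**Proof of Theorem 3.** Let $n$ attain the minimum in $\Psi_1$. We take $m=T/n$ steps, each averaging $n$ consecutive answers at one point. In this proof, sequences have length $m$, windows range over $\{1,2,4,\dots,m\}$, and $G_k,\delta_k$ denote the averaged answers and errors. These errors have modulus $\omega'(\ell)=\omega(n\ell)/n$.

Put $\alpha_k=2/(k+1)$, $z_0=\bar x_0=x_0$ and

$$\beta_\tau=\frac{m^{3/2}\omega'(\tau)}{D\sqrt\tau},\qquad c^\tau=x_0+E_\tau[z-x_0].$$

Query $x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_{k-1}$, and set

$$z_k=\arg\min_{z\in\mathcal X}\Big\{k\langle G_k,z\rangle+L\|z-z_{k-1}\|^2+\sum_\tau\frac{\beta_\tau\|z-c^\tau_{k-1}\|^2}{2(1+\tau)}\Big\},$$

$$\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_k.$$

Let $u_k=z_k-x^*$. Smoothness and convexity give the usual estimate

$$\frac{m(m+1)}2\big(f(\bar x_m)-f(x^*)\big)\le\sum_k\Big(k\langle\nabla f(x_k),u_k\rangle+L\|z_k-z_{k-1}\|^2\Big).$$

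At $z_k$, the proximal term with window $\tau$ has gradient $\beta_\tau(\partial E_\tau[z-x_0])_k$. Apply the optimality condition for $z_k$, and then (11) with $w=z-x_0$ and $h=1$. Writing $Y_\tau=\sum_k\mu_k^\tau$ and $b_k=k$, we find that the right side is at most

$$LD^2+D^2\sum_\tau\beta_\tau(1-Y_\tau/2)-\langle b\delta,u\rangle.$$

We have $\|b\delta\|_2\le\beta_1D$. By (5) and inequality (20) below, $\|E_\tau[b\delta]\|_2\le2\beta_\tau D/\sqrt\tau$. The same bound holds for $E_{2\tau}[b\delta]$ by (3). Combining the identity

$$1=H_1+\sum_{\tau<m}H_\tau E_{2\tau}+E_m$$

with (12) gives

$$|\langle b\delta,u\rangle|\le3D^2\sum_\tau\beta_\tau\sqrt{3+2Y_\tau}.$$

The function $1-Y/2+3\sqrt{3+2Y}$ is bounded above on $Y\ge0$. Therefore

$$f(\bar x_m)-f(x^*)\lesssim\frac{LD^2}{m^2}+D\sum_\tau\frac{\omega(n\tau)}{\sqrt{n\tau T}}\lesssim\Psi_1.\qquad∎$$

### Proof of Corollaries

**Proof of Corollary 1.** An exponential average is a mixture of window sums:

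$$(E_\tau\delta)_k=\frac1{1+\tau}\sum_{r\ge0}\pi^\tau_r(\delta_{k-r}+\dots+\delta_k).$$

Minkowski's inequality and concavity give

$$\big(\mathbb E\|(E_\tau\delta)_{k,i}\|^2\big)^{1/2}\le\frac{\sum_r\pi_r^\tau\,\omega_i(r+1)}{1+\tau}\le\frac{\omega_i(1+\tau)}{1+\tau}\le\frac{\omega_i(\tau)}\tau. \tag{20}$$

Under (2), the same bound holds on every path. Hence $\mathbb E\nu_{\tau,i}\le\omega_i(\tau)/\tau$. In Theorem 1, choose in each block the $n$ that attains $\Psi_i$, and take expectations. ∎

**Proof of Corollary 2.** We use Kaluza's theorem [14]: if $(m_r)_{r\ge0}$ is positive and log-convex, then all coefficients of $1/\sum_rm_r\zeta^r$ after the constant one are nonpositive.

The kernel of $M$ is a mixture of geometric sequences, so it is log-convex. It has total mass $1$ and first coefficient at least $1/(2J)$. The kernel $(q_r)$ of $M^{-1}$ therefore has sum $1$ and satisfies $\sum_r|q_r|\le2q_0\le4J$.

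From $\partial[Ax]=M^{-1}[az]$ and $\partial A=M^{-1}a$, we get

$$A_k(x_k-x_{k-1})=\sum_rq_ra_{k-r}(z_{k-r}-x_{k-1}).$$

By (7), $\|x_{k,j}-x_{k-1,j}\|\le8J^2D_j/k$ in every block $j$. For $I=[s,t]$, summation by parts gives

$$\sum_{k\in I}\delta_k=e_I(x_s)+\sum_{k=s+1}^t\big(e_{[k,t]}(x_k)-e_{[k,t]}(x_{k-1})\big).$$

Block $i$ therefore has the mean square modulus

$$\Big(1+8J^2\sum_{k\le K}\frac1k\Big)\omega_i\lesssim J^3\omega_i.$$

Apply (20) and Theorem 1. The factor $J^6$ on the noise term becomes $O(J^9)$, which is within the claimed bound. ∎
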